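\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\corr}{Corr}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\N}{N}

\begin{document}

\title{Sharp limits on the autocorrelation of the two-step Gibbs sampler for Bayesian shrinkage regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posteriors in Bayesian shrinkage regression are often explored with the two-step Gibbs sampler of Rajaratnam, Sparks, Khare and Zhang. Their main evidence for its scalability is empirical: for the Bayesian lasso, the lag-one autocorrelation of the residual variance $\sigma^2$ appears to stay away from one for all sample sizes $n$ and dimensions $p$. We prove this observation and determine how far it extends, for the stationary chain under normal scale mixture priors with independent and identically distributed scales. If the prior is log-concave, every function of $\sigma^2$ has autocorrelation at most $1/2$, whatever the data. For the Bayesian lasso with $n\ge6$, the supremum of the autocorrelation of $\sigma^2$ over data and penalty is exactly $(n-5)/(2n-7)$. In the limit, nothing else constrains the autocorrelation function. As $n\to\infty$, with data and penalty free, its possible limits are precisely the moment sequences of probability measures on $[0,1]$ with mean at most $1/2$. Even for a fixed penalty, some data keep the autocorrelation near $1/2$ for a number of lags proportional to $n$. For every prior that is not log-concave, we construct standardized data on which the autocorrelation tends to one at all subexponential lags. We also obtain the exact worst-case convergence rate for each prior in the class. The constructions allow $p/n$ to be arbitrarily large.
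\end{abstract}

\section{Introduction}

Many shrinkage priors for high-dimensional regression are scale mixtures of normals. The Bayesian lasso of \citet{park2008} is the best-known example. Its usual Gibbs sampler updates the coefficients $\beta$, the residual variance $\sigma^2$ and the latent scales $\tau$ in three steps. This chain is geometrically ergodic \citep{khare2013}, but \citet{rs2015} showed that the autocorrelation of $\sigma^2$ can approach one when $p$ is much larger than $n$.

\citet{rskz} proposed to draw $\beta$ and $\sigma^2$ together. The resulting two-step sampler is available for general normal scale mixtures. They studied its geometric ergodicity and trace class property for the lasso, but their bound on the rate tends to one exponentially fast in $n$ and $p$. Their case for scalability therefore rests on the lag-one autocorrelation and effective sample size of $\sigma^2$, used as proxies for the rate. They observed that this autocorrelation appears bounded away from one for all $n$ and $p$, and they reported similar gains for a spike-and-slab prior. \citet{jin2019} extended the sampler to structured lasso priors and also assessed it through autocorrelations and effective sample sizes.

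Later theory has produced polynomial bounds. For the two-step Bayesian lasso with a proper prior on $\sigma^2$ and polynomially bounded data, \citet{lee2024} bound the warm-start mixing time by a multiple of $p^2(p\log p+n\log n)^2$. \citet{cui2025} obtain polynomial bounds for lasso models with other log-concave likelihoods. These results give no bound on the autocorrelation that is uniform in $n$ and $p$. Three questions thus remain. Is the observed bound true for all data? What does it imply at higher lags? For which priors does it hold?

In this paper we answer these questions for priors with independent and identically distributed scales. The answers involve one number $\Delta\in[0,\infty]$ attached to the prior, which is at most one exactly when the prior is log-concave. In that case, every function of $\sigma^2$ has lag-one autocorrelation at most $\Delta/2$ for all data. The worst-case convergence rate of the whole chain is $\min\{\Delta,1\}$.

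The Bayesian lasso has $\Delta=1$. We find its exact worst-case autocorrelation for each $n\ge6$, with the penalty free. We then show that every autocorrelation function compatible with positivity of the Markov operator and with the ceiling $1/2$ occurs as a limit. Hence the lag-one value, however small, cannot certify fast convergence. When $\Delta>1$, the worst-case autocorrelation tends to one. This case includes every Student's $t$ prior and the spike-and-slab priors used by \citet{rskz}. So the phenomenon they observed holds for all data if and only if the prior is log-concave.

Our tools are classical. The change of variables that makes the lasso posterior log-concave is due to \citet{park2008} and is also used by \citet{lee2024}. We use the description of two-step Gibbs samplers by maximal correlation \citep{liu1994} and the variance inequality of \citet{bl1976}. For related uses of log-concavity, see \citet{barthe2019} on normal mixtures and \citet{ascolani2024} on Gibbs samplers. Several of our examples rest on Gaussian approximations, in which Gibbs rates become fractions of missing information \citep{sahu1999}.

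Section~\ref{sec:model} describes the sampler and computes $\Delta$ for common priors. Section~\ref{sec:upper} establishes the ceiling. Sections~\ref{sec:lasso} and~\ref{sec:other} give lower bounds for the lasso and for other priors, and Section~\ref{sec:data} relates them to the reported numerical results. The lemmas and the results of Section~\ref{sec:other} are proved in the Supplementary Material.

\section{The two-step sampler}\label{sec:model}

Consider linear regression with $n\ge2$ observations, $\N(0,\sigma^2)$ errors and a flat prior on the intercept. Let $X$ be the $n\times p$ design with centered columns, let $Y\ne0$ be the centered response, and put $m=n-1$. We call the data \emph{standardized} if every column of $X$ has squared norm $n$. The prior is
\[
\beta\mid\sigma^2,\tau\sim\N_p(0,\sigma^2D_\tau),\qquad
\tau_1,\dots,\tau_p\overset{\text{iid}}{\sim}H,\qquad
\pi(\sigma^2)\propto1/\sigma^2,
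\]
where $D_\tau=\diag(\tau)$ and $H$ is a probability measure on $(0,\infty)$. Write $\theta=\beta/\sigma$, $\rho=1/\sigma$ and $\omega_j=1/\tau_j$. With the intercept integrated out, the posterior is proportional to
\begin{equation}\label{post}
\rho^{m-1}\exp\left(-\tfrac12\|\rho Y-X\theta\|^2\right)
\prod_{j=1}^p\N(\theta_j;0,\tau_j)\,H(d\tau_j)\,d\theta\,d\rho .
\end{equation}
We consider only data for which it is proper. Expectations refer to this posterior unless stated otherwise. Integrating out $\theta$ leaves
\begin{equation}\label{rhotau}
\rho^{m-1}e^{-\rho^2C_\tau/2}\det(I+XD_\tau X^\T)^{-1/2}\prod_jH(d\tau_j)\,d\rho,
\end{equation}
where $C_\tau=C(\omega)$ and
\begin{equation}\label{C}
C(\omega)=\min_{z\in\R^p}\Big\{\|Y-Xz\|^2+\sum_j\omega_jz_j^2\Big\}
=\|Y\|^2-Y^\T X\{X^\T X+\diag(\omega)\}^{-1}X^\T Y .
\end{equation}
Thus $\rho^2C_\tau\sim\chi^2_m$ independently of $\tau$, which is Lemma~1 of \citet{rskz}.

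The two-step sampler alternates draws of $\tau\mid\theta,\rho$ and of $(\theta,\rho)\mid\tau$. Let $K$ be the Markov operator of the $(\theta,\rho)$ chain on square-integrable functions with mean zero. It is self-adjoint and positive. Its norm is the $L^2$ convergence rate, and
\begin{equation}\label{maxcorr}
\|K\|=\sup_g\frac{\var E\{g(\tau)\mid\theta\}}{\var g(\tau)}
\end{equation}
\citep{liu1994}. Here we have used that the law of $\tau$ given $(\theta,\rho)$ does not involve $\rho$.

For the stationary chain and any $h$ with $0<\var h(\sigma^2)<\infty$, put
\[
\gamma_k(h)=\corr\{h(\sigma_0^2),h(\sigma_k^2)\}.
\]
By the spectral theorem, $\gamma_k(h)=\int u^k\,\nu(du)$ for a probability measure $\nu$ on $[0,1]$. Also $\gamma_1(h)=\var E(h\mid\tau)/\var h$. We write $\gamma_k$ when $h$ is the identity. This requires $n\ge6$, the condition for $E\sigma^4<\infty$. The moments of $1/\chi^2_m$ then give
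\begin{equation}\label{gamma1}
1-\gamma_1=\frac{2}{m-2}\,\frac{E\sigma^4}{\var\sigma^2}.
\end{equation}

Let $f(x)=e^{-\phi(x)}=\int\N(x;0,\tau)\,H(d\tau)$ be the prior density of $\theta_j$. For $x\ne0$, differentiation under the integral shows that
\begin{equation}\label{info}
E(\omega_j\mid\theta_j=x)=\frac{\phi'(x)}x,\qquad
\mathcal I(x):=x^2\var(\omega_j\mid\theta_j=x)=\frac{\phi'(x)}x-\phi''(x).
\end{equation}
The quantity $\mathcal I(x)$ is the Fisher information about $x$ in $\tau_j$. We define
\[
\Delta_x=\frac{\mathcal I(x)}{\mathcal I(x)+\phi''(x)}=1-\frac{x\phi''(x)}{\phi'(x)},
\qquad \Delta=\sup_{x>0}\Delta_x .
\]
So $\Delta_x$ is a fraction of missing information, and $\Delta\le1$ if and only if $f$ is log-concave. Some examples follow.

\subsection{The Bayesian lasso and bridge}
The lasso has $\phi(x)=\lambda|x|+\text{const}$, so $\Delta_x=1$ for all $x$. Given $\theta_j$, the variable $\omega_j$ is inverse Gaussian with mean $\lambda/|\theta_j|$ and shape $\lambda^2$. The bridge prior \citep{polson2014} has $\phi(x)=\lambda|x|^q+\text{const}$ with $0<q\le2$, and $\Delta_x=2-q$ for all $x$.

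\subsection{Elastic net and Student's $t$ priors}
The elastic net has $\phi(x)=a|x|+bx^2/2+\text{const}$ with $a,b>0$. Here $\Delta_x=a/(a+bx)$ and $\Delta=1$. A Student's $t$ density is a negative power of $\eta+x^2$. Here $\Delta_x=2x^2/(\eta+x^2)$, so $\Delta=2$ for any degrees of freedom.

\subsection{Spike-and-slab priors}
Let $H$ put mass $w$ at $\kappa\zeta$ and mass $1-w$ at $\zeta$, where $\kappa>1$ and $(1-w)\sqrt\kappa>w$. At the point $x$ where the two components are equally likely,
\[
\Delta_x=\frac{\kappa-1}{\kappa+1}\log\frac{(1-w)\sqrt\kappa}{w}.
\]
For the values $w=1/2$ and $\kappa=100$ used by \citet{rskz}, this gives $\Delta>2.25$ for every $\zeta$.

\section{A ceiling for log-concave priors}\label{sec:upper}

Define
\[
Z(\rho)=e^{-W(\rho)}=\int e^{-\|\rho Y-X\theta\|^2/2}\prod_jf(\theta_j)\,d\theta,
\qquad
e^{-\Lambda(\theta)}=\int_0^\infty\rho^{m-1}e^{-\|\rho Y-X\theta\|^2/2}\,d\rho .
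\]
Marginals of log-concave functions are log-concave \citep{prekopa1973}. Hence $\Lambda$ is always convex, and $W$ is convex when $\Delta\le1$. In that case $Z$, which tends to zero, does so exponentially fast, and the posterior is proper for all data.

\begin{thm}\label{thm:upper}
Suppose that $\Delta\le1$. The following hold for all $n\ge2$, $p\ge1$, $X$ and $Y$.
\begin{enumerate}
\item[(a)] $\gamma_1(h)\le\Delta/2$ for every $h$.
\item[(b)] $\|K\|\le\Delta$, and $\gamma_k(h)\le\Delta^k/2$ for every $h$ and $k\ge1$.
\item[(c)] If $n\ge6$, then $\gamma_1\le(n-5)/(2n-7)$.
\end{enumerate}
\end{thm}

We use the Brascamp--Lieb inequality \citep[Theorem~4.1]{bl1976}. It states that under a density proportional to $e^{-U}$, with $U$ of class $C^2$ and $\nabla^2U$ positive definite,
\begin{equation}\label{BL}
\var F\le E\{\nabla F^\T(\nabla^2U)^{-1}\nabla F\}
\end{equation}
for square-integrable, locally Lipschitz $F$. The Supplementary Material explains why the possible singularity of $\phi''$ at zero is harmless. It also proves the next lemma, which says that $W$ inherits the inequality $x\phi''(x)\ge(1-\Delta)\phi'(x)$ from the prior.

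\begin{lem}\label{lem:curv}
If $\Delta\le1$, then $\rho W''(\rho)\ge(1-\Delta)W'(\rho)$ for all $\rho>0$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Put $e=\rho^2E(C_\tau\mid\rho)>0$ and $v=\rho^4\var(C_\tau\mid\rho)$. By \eqref{rhotau}, $\rho W'=e$ and $\rho^2W''=e-v$. Lemma~\ref{lem:curv} therefore says that $v\le\Delta e$. The variable $t=\log\rho$ has density proportional to $\exp(-U)$, where $U(t)=-mt+W(\exp t)$, and
\begin{equation}\label{U}
U''=2e-v\ge(2-\Delta)e>0 .
\end{equation}
Let $g(\tau)$ be bounded and let $F(t)=E(g\mid t)$. Then $F'=-\rho^2\cov(g,C_\tau\mid t)$, so $(F')^2\le v\var(g\mid t)$. By \eqref{BL} and \eqref{U},
\[
\var F\le\frac{\Delta}{2-\Delta}\,E\var(g\mid t)=\frac{\Delta}{2-\Delta}\,(\var g-\var F).
\]
Thus $\var F\le(\Delta/2)\var g$, and this extends to all square-integrable $g$. On functions with mean zero, the maps $g\mapsto E(g\mid\sigma^2)$ and $h\mapsto E(h\mid\tau)$ are adjoint, so they have the same norm. This proves (a).

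(b) For the first claim we may assume $0<\Delta<1$, since $\Delta=0$ forces $H$ to be a point mass. Let $g(\tau)$ be bounded and now let $F(\theta)=E(g\mid\theta)$. Given $\theta$ with nonzero entries, the scores $s_j=-\theta_j\{\omega_j-E(\omega_j\mid\theta)\}$ are independent and centered, with variances $\mathcal I(\theta_j)$. Moreover $\partial_jF=E(gs_j\mid\theta)$. Bessel's inequality gives
\[
\sum_j(\partial_jF)^2/\mathcal I(\theta_j)\le\var(g\mid\theta).
\]
The potential of $\theta$ is $\Lambda(\theta)+\sum_j\phi(\theta_j)$, where $\Lambda$ is convex and $\phi''\ge(1-\Delta)\mathcal I/\Delta$. So \eqref{BL} yields $\var F\le\Delta(1-\Delta)^{-1}E\var(g\mid\theta)$, that is, $\var F\le\Delta\var g$. Now apply \eqref{maxcorr}. The second claim follows from $\gamma_k(h)\le\|K\|^{k-1}\gamma_1(h)$.

(c) For an integrable log-concave function $Z$ on $(0,\infty)$, the map
\[
s\mapsto M_s=\Gamma(s)^{-1}\int_0^\infty\rho^{s-1}Z(\rho)\,d\rho
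\]
is log-concave on $s\ge1$ \citep{borell1973}. Hence $M_{m-4}M_m\le M_{m-2}^2$, which reads
\begin{equation}\label{borell}
\frac{E\sigma^4}{(E\sigma^2)^2}\le\frac{(m-1)(m-2)}{(m-3)(m-4)} .
\end{equation}
Substitution in \eqref{gamma1} gives $1-\gamma_1\ge(m-1)/(2m-5)$, as claimed.
\end{proof}

\begin{rem}
By \eqref{U}, $\log\rho$ has a log-concave density whenever $\Delta\le1$. Log-concave laws that converge weakly to a normal law have uniformly exponential tails. Thus a normal limit for $\sqrt n(\log\rho-t_n)$, with constants $t_n$, implies convergence of all moments of $\sqrt n(e^{2t_n}\sigma^2-1)$. We use this below to pass from weak limits to autocorrelations.
\end{rem}

\section{Lower bounds for the Bayesian lasso}\label{sec:lasso}

From now on, $p_n\ge n$ is an arbitrary sequence of integers. A \emph{data sequence} consists of one standardized data set with $n$ observations and $p_n$ covariates for each large $n$. The following lemma lets us specify examples through a small Gram matrix.

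\begin{lem}\label{lem:design}
Let $d\le\min\{n-3,p\}$, let $G$ be a positive definite $d\times d$ matrix with diagonal entries $n$, and let $b\in\R^d\setminus\{0\}$ and $R\ge0$. There is a standardized $n\times p$ data set such that, for any $H$ giving a proper posterior, $(\theta_1,\dots,\theta_d,\rho)$ evolves as the two-step chain of a $d$-covariate problem with
\[
\|\rho Y-X\theta\|^2=R\rho^2+(\theta-\rho b)^\T G(\theta-\rho b).
\]
Moreover $R\le C_\tau\le R+b^\T Gb$.
\end{lem}

Our first result shows that Theorem~\ref{thm:upper} is exact for the lasso. It also identifies every limiting autocorrelation function.

\begin{thm}\label{thm:all}
Consider the Bayesian lasso.
\begin{enumerate}
\item[(a)] For all $n\ge6$ and $p\ge1$, the supremum of $\gamma_1$ over standardized data and $\lambda>0$ equals $(n-5)/(2n-7)$.
\item[(b)] Let $(c_k)_{k\ge1}$ be a real sequence. There are a data sequence and penalties $\lambda_n$ along which $\gamma_k\to c_k$ for every $k$ if and only if $c_k=\int u^k\,\nu(du)$ for a probability measure $\nu$ on $[0,1]$ with mean at most $1/2$.
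\end{enumerate}
\end{thm}

Part (b) relies on an explicit limit for orthogonal columns.

\begin{lem}\label{lem:rec}
Fix $\ell>0$ and $b_1,\dots,b_d>\ell$ with $r=1-\ell\sum_jb_j>0$. In Lemma~\ref{lem:design} take $G=nI$ and $R=rn$, and let $\lambda=\ell n$. Put $a_j=\ell b_j/2$ and $v_j=\ell/b_j$. Then $\gamma_k\to c_k$ for each $k\ge1$, where
\begin{equation}\label{rec}
y_{j,0}=1,\qquad c_k=\sum_ja_jy_{j,k-1},\qquad y_{j,k}=(1-v_j)c_k+v_jy_{j,k-1}.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) Apply Lemma~\ref{lem:design} with $d=1$, $b=1$ and $R=0$. The density of $y=\lambda\rho$ is proportional to $y^{m-1}E\exp(-|y+\lambda\xi/\sqrt n|)$, where $\xi$ is standard normal. The last factor lies between $e^{-y}Ee^{-\lambda|\xi|/\sqrt n}$ and $e^{-y}Ee^{\lambda|\xi|/\sqrt n}$. As $\lambda\to0$, the moments $Ey^{-2}$ and $Ey^{-4}$ therefore tend to those of a gamma variable with shape $m$. That law gives equality in \eqref{borell}.

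(b) Necessity follows from Theorem~\ref{thm:upper} and weak compactness of the probability measures on $[0,1]$.

For sufficiency, note that the attainable sequences are closed under pointwise limits, by a diagonal argument. So we may assume that $\nu$ has mean $\bar a<1/2$ and support $0=u_0<u_1<\dots<u_N<1$, with $N\ge1$.

We first solve \eqref{rec} for general weights with $\sum_ja_j=\bar a$. Put
\[
A(z)=\sum_j\frac{a_j}{1-v_jz},\qquad B(z)=\sum_{k\ge1}c_kz^{k-1}.
\]
The last relation in \eqref{rec} gives
\[
\sum_{k\ge0}y_{j,k}z^k=\frac{1+(1-v_j)zB(z)}{1-v_jz}=B(z)+\frac{1-(1-z)B(z)}{1-v_jz}.
\]
Multiplying by $a_j$ and summing shows that $B$ is the unique power series satisfying
\begin{equation}\label{gen}
(1-\bar a)B(z)=\{1-(1-z)B(z)\}A(z).
\end{equation}

We next choose the weights so that the solution is $B(z)=\int u(1-uz)^{-1}\nu(du)$. Let
\[
P(x)=\int\frac{u}{x-u}\,\nu(du),\qquad Q(x)=\int\frac{1-u}{x-u}\,\nu(du).
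\]
With $x=1/z$, the desired $B$ satisfies $B=xP(x)$ and $1-(1-z)B=xQ(x)$. So \eqref{gen} becomes
\begin{equation}\label{pf}
\frac{(1-\bar a)P(x)}{xQ(x)}=\sum_i\frac{a_i}{x-v_i}.
\end{equation}
The function $Q$ has $N+1$ simple poles with positive residues, and $Q'<0$ between them. It thus has exactly $N$ zeros $v_i\in(u_{i-1},u_i)$, all simple. These are the only poles of the left side of \eqref{pf}, because the singularities at $u_0,\dots,u_N$ are removable. The identity $(1-x)P(x)-xQ(x)=-1$ gives $P(v_i)=-1/(1-v_i)$. The residues are therefore
\[
a_i=\frac{1-\bar a}{v_i(1-v_i)|Q'(v_i)|}>0 .
\]
The left side of \eqref{pf} behaves like $\bar a/x$ at infinity. Hence \eqref{pf} holds, and $\sum_ia_i=\bar a$.

It remains to realize these weights. For small $\ell$ and each $i$, take $\lfloor2a_iv_i/\ell^2\rfloor$ coordinates with $b_j=\ell/v_i$ in Lemma~\ref{lem:rec}. This is allowed since $r\ge1-2\bar a>0$. Each of these coordinates has weight $\ell^2/(2v_i)$, so their total weight tends to $a_i$ as $\ell\to0$. Each $c_k$ in \eqref{rec} is a polynomial in the total weights. One more passage to the limit completes the proof.
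\end{proof}

\begin{rem}
The inversion \eqref{pf} is a finite analogue of the classical link between moment sequences and renewal sequences \citep{horn1970}.
\end{rem}

For example, let $\nu$ put mass $\varepsilon\in(0,1/2]$ at one and the rest at zero. Then $\gamma_1\to\varepsilon$, while $\|K\|\to1$ and the integrated autocorrelation time $1+2\sum_{k\ge1}\gamma_k$ diverges. The next theorem shows that long memory also occurs with a fixed penalty, and it quantifies the effect.

\begin{thm}\label{thm:plateau}
Consider the Bayesian lasso with any fixed $\lambda>0$. For any positive integers $k_n=o(n)$, there is a data sequence along which $\gamma_{k_n}\to1/2$. Consequently, there are $c>0$ and a data sequence for which $\gamma_{\lfloor cn\rfloor}\ge0.49$ and $1+2\sum_{k\ge1}\gamma_k\ge0.98\,cn$ for all large $n$.
\end{thm}

\begin{proof}
Write $k=k_n$. Let $d$ be an odd integer in $[\sqrt k+2,\sqrt k+4]$ and let $M=m^{3/4}k^{-1/4}$. Then
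\begin{equation}\label{scales}
M/\sqrt m\to\infty,\qquad Md/m\to0,\qquad kM/(dm)\to0 .
\end{equation}
Choose $s\in\{-1,1\}^d$ with $\sum_js_j=1$, and define $v>0$ by $\lambda^2v^2=m-\lambda Md$. In Lemma~\ref{lem:design} take
\[
G^{-1}=a^{-1}I+v^2\one\one^\T,\qquad b=Ms+\lambda v^2\one,\qquad R=0 .
\]
The common diagonal entry of $G$ is continuous in $a$ and lies in $[a(1-1/d),a]$. So it equals $n$ for some $a\in[n,3n/2]$, which we select. Note that $\lambda s^\T b=m$.

Let $\tilde\pi$ be the law obtained from the posterior of $(\theta,\rho)$ by replacing $\|\theta\|_1$ with $s^\T\theta$. Completing the square shows that, under $\tilde\pi$, $\rho$ is gamma with shape $m$ and rate $m$, and
\[
\theta_j=(\rho M-\lambda/a)s_j+\lambda v^2(\rho-1)+v\xi_0+a^{-1/2}\xi_j .
\]
Here $\xi_0,\dots,\xi_d$ are standard normal, independent of each other and of $\rho$. Since $v\sim\sqrt m/\lambda=o(M)$, the signs of $\theta$ agree with $s$ with probability tending to one. The posterior is $\tilde\pi$ reweighted by $\exp\{-\lambda(\|\theta\|_1-s^\T\theta)\}$. This weight is at most one, and it equals one when the signs agree. Hence any sequence of variables that is uniformly integrable under $\tilde\pi$ has the same limiting expectation under both laws.

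Let $\bar\theta=\sum_j\theta_j/d$. Under $\tilde\pi$,
\[
\left(\tfrac12\sqrt m\,(1-\sigma^2),\ (\bar\theta-M/d)/v\right)\Rightarrow(\xi,\ \xi+\xi_0),
\]
with bounded fourth moments, where $\xi$ is a further independent standard normal. Under the posterior, therefore, $\corr(\sigma^2,\bar\theta)^2\to1/2$ and $\var\bar\theta\sim2m/\lambda^2$. Also $\max_jE|\theta_j|=O(M)$.

Given $\tau$, the potential of $\theta$ is $\Lambda(\theta)+\sum_j\theta_j^2/(2\tau_j)$. By \eqref{BL} and the inverse Gaussian moments,
\[
E\var(\bar\theta\mid\tau)\le\frac1{d^2}\sum_jE\tau_j
=\frac1{d^2}\sum_j\left(\frac{E|\theta_j|}\lambda+\frac1{\lambda^2}\right)=O(M/d).
\]
Let $F$ and $S$ be $\bar\theta$ and $\sigma^2$, centered and scaled to unit variance. The last display says that $\langle F,(I-K)F\rangle=O\{M/(dm)\}$. Since $(1-u^k)^2\le k(1-u)$ on $[0,1]$, it follows from \eqref{scales} that $\|F-K^kF\|\to0$. The Cauchy--Schwarz inequality for the positive contraction $K^k$ now gives
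\[
\gamma_k=\langle S,K^kS\rangle\ge\langle S,K^kF\rangle^2\to\tfrac12 .
\]
The reverse inequality comes from Theorem~\ref{thm:upper}.

Suppose that no $c$ gives $\gamma_{\lfloor cn\rfloor}\ge0.49$. Then there are $n_1<n_2<\cdots$ with $n_i\ge i$ such that $\gamma_{\lfloor n_i/i\rfloor}<0.49$ for all standardized $n_i\times p_{n_i}$ data. These lags are $o(n_i)$, contradicting the first claim. The bound on the sum follows because $\gamma_k$ is nonnegative and nonincreasing.
\end{proof}

\section{Lower bounds for other priors}\label{sec:other}

We now return to a general $H$, which is held fixed as $n$ grows. The first result concerns the sharpness of Theorem~\ref{thm:upper}.

\begin{thm}\label{thm:sharp}
Suppose that $\Delta\le1$.
\begin{enumerate}
\item[(a)] The supremum of $\|K\|$ over $n$ and standardized $n\times p_n$ data equals $\Delta$.
\item[(b)] For each $x_0>0$ with $x_0\phi'(x_0)\ge1$, there is a data sequence along which $\gamma_1\to\Delta_{x_0}/2$.
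\end{enumerate}
\end{thm}

For the bridge prior with $1\le q\le2$, the worst-case rate is thus $2-q$, and the worst-case autocorrelation tends to $1-q/2$. The latter formula does not extend to $q<1$. Instead, the limit jumps to one.

\begin{thm}\label{thm:nonlc}
Suppose that $\Delta>1$. There is a data sequence, with proper posteriors, along which $\gamma_{k_n}\to1$ whenever $\log k_n=o(n)$. Along this sequence, $\|K\|\ge1-e^{-cn}$ for some $c>0$ and all large $n$.
\end{thm}

The construction is of mean-field type. It places the posterior at a first-order phase transition, where separated values of $\sigma^2$ coexist. Theorems~\ref{thm:upper}, \ref{thm:sharp} and~\ref{thm:nonlc} together show that the worst-case rate is $\min\{\Delta,1\}$. They also show that the supremum of $\gamma_1$ over all $n$, $p$ and data is either at most $1/2$ or equal to one.

\section{Comparison with reported results}\label{sec:data}

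Table~\ref{tab} lists the empirical Bayesian lasso autocorrelations of \citet{rskz} beside the ceiling of Theorem~\ref{thm:upper}(c). Every two-step value lies below the ceiling and every three-step value lies above it.

\begin{table}[ht]
\centering
\begin{tabular}{lrrccc}
\toprule
Data set&$n$&$p$&Two-step&Ceiling&Three-step\\
\midrule
Gene expression&120&200&0.3885&0.4936&0.7794\\
Spectroscopy&40&700&0.0924&0.4795&0.9560\\
Crime&10&1325&0.0017&0.3846&0.9942\\
\bottomrule
\end{tabular}
\caption{Reported lag-one autocorrelations of $\sigma^2$ and the ceiling $(n-5)/(2n-7)$.}
\label{tab}
\end{table}

The ceiling holds equally for data on which the two-step chain is slow. By Theorem~\ref{thm:plateau}, the effective sample size of $\sigma^2$ per iteration can be $O(1/n)$. Conversely, the good spike-and-slab results in that paper depend on the data, by Theorem~\ref{thm:nonlc}. Since $p_n$ is arbitrary, a large ratio $p/n$ offers no protection in the worst case.

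Our examples are constructed, and they do not describe typical data. We do not treat priors with a random global scale. If $\Delta$ is approached only where $x\phi'(x)<1$, as for an elastic net with fixed hyperparameters, then we obtain the exact worst-case rate but only upper and lower bounds for the worst-case autocorrelation.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

Section~\ref{sec:lemmas} proves the three lemmas, and Section~\ref{sec:thms} proves Theorems~\ref{thm:sharp} and~\ref{thm:nonlc}. We use the standard fact that if convex potentials converge pointwise to a positive definite quadratic form, then the corresponding laws converge to the normal law with that potential.

\section{Proofs of the lemmas}\label{sec:lemmas}

We first justify the use of \eqref{BL} for potentials containing $\sum_j\phi(\theta_j)$ when $\Delta<1$. On $(0,\infty)$, $\phi'$ is nondecreasing, and $\phi'(x)/x$ is nonincreasing by \eqref{info}. Hence, for $x\ne0$,
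\[
|\phi'(x)|\le\phi'(1)(1+|x|),\qquad\phi''(x)\ge(1-\Delta)\phi'(1)/(1+|x|).
\]
Let $\phi_\eta$ be the convolution of $\phi$ with a smooth symmetric density supported on $[-\eta,\eta]$, where $\eta\le1$. By convexity, $\phi_\eta\ge\phi$ and $\phi_\eta''(x)\ge c/(2+|x|)$, with $c>0$ free of $\eta$. As $\eta\to0$, $\phi_\eta\to\phi$ everywhere and $\phi_\eta''\to\phi''$ away from zero.

Apply \eqref{BL} with $\phi_\eta$ in place of $\phi$. The density $f$ has exponential tails and $e^{-\Lambda}$ grows at most polynomially. Dominated convergence therefore gives \eqref{BL} for $\phi$ whenever $F$ is locally Lipschitz with a polynomially bounded gradient. This covers linear $F$. It also covers $F=E(g\mid\theta)$ for bounded $g$. Indeed, this function is continuous by Scheff\'e's lemma, and $|\partial_jF|\le2\|g\|_\infty|\phi'(\theta_j)|$ for $\theta_j\ne0$.

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
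For $\Delta=1$ the claim is the convexity of $W$, so let $\Delta<1$. Given $\rho$, the potential of $\theta$ has Hessian $X^\T X+\diag\{\phi''(\theta_j)\}$. By \eqref{BL} and \eqref{C},
\[
W''(\rho)=\|Y\|^2-\var(Y^\T X\theta\mid\rho)\ge E\left[C\{\phi''(\theta_1),\dots,\phi''(\theta_p)\}\mid\rho\right].
\]
The function $C$ is a minimum of affine functions with nonnegative coefficients. It is therefore concave and nondecreasing, and $C(t\omega)\ge tC(\omega)$ for $0\le t\le1$. By \eqref{info}, $\phi''(\theta_j)\ge(1-\Delta)E(\omega_j\mid\theta,\rho)$. Jensen's inequality now gives
\[
W''(\rho)\ge(1-\Delta)E\left[C\{E(\omega\mid\theta,\rho)\}\mid\rho\right]
\ge(1-\Delta)E(C_\tau\mid\rho)=(1-\Delta)W'(\rho)/\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
The centered vectors form a space of dimension $m\ge d+2$. In it choose the columns of an $n\times d$ matrix $X_1$ with $X_1^\T X_1=G$, and orthonormal vectors $e_1,e_2$ orthogonal to those columns. Put $Y=X_1b+\sqrt R\,e_1$, and let the other $p-d$ columns equal $\sqrt n\,e_2$. These columns add $n(\sum_{j>d}\theta_j)^2$ to the quadratic form in \eqref{post}. So the posterior factorizes into a law for $(\rho,(\theta_j,\tau_j)_{j\le d})$ and a proper law for $(\theta_j,\tau_j)_{j>d}$. Both Gibbs steps factorize in the same way. The bounds on $C_\tau$ follow from \eqref{C}.
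\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
The posterior of $(\theta,\rho)$ has the convex potential
\[
-(n-2)\log\rho+n\Big\{\tfrac12r\rho^2+\tfrac12\sum_j(\theta_j-\rho b_j)^2+\ell\sum_j|\theta_j|\Big\}.
\]
Its gradient at $\rho=1$, $\theta_j=b_j-\ell$ is $O(1)$, since $r+\ell\sum_jb_j=1$. Put $T=\sqrt n\log\rho$ and $V_j=\sqrt n(\theta_j-b_j+\ell)/b_j$. A second-order expansion shows that $(T,V)$ converges to the normal law with potential
\[
\tfrac12(1+r)T^2+\tfrac12\sum_jb_j^2(V_j-T)^2 .
\]
In this limit $\cov(V_j,T)=\var T$.

Let $S_j=n/(n+\omega_j)$. One iteration draws $\omega$ and then sets
\[
(\rho')^2=\frac{\chi^2_m/n}{r+\sum_jb_j^2(1-S_j)},\qquad
\theta_j'=\rho'b_jS_j+\sqrt{S_j/n}\;\xi_j,
\]
using a fresh chi-squared variable and fresh standard normals $\xi_j$. Given $\theta_j>0$, the variable $\omega_j/n$ is inverse Gaussian with mean $\ell/\theta_j$ and variance $\ell/(n\theta_j^3)$. After standardization it is asymptotically normal, uniformly for bounded $V_j$. The map $x\mapsto x/(x+\ell)$ has value $1-v_j$ and derivative $v_j/b_j$ at $x=b_j-\ell$. So $\sqrt n(S_j-1+v_j)$ equals $v_jV_j$ plus an asymptotically centered normal error.

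Since $b_j^2v_j/2=a_j$, the delta method shows that any finite stretch of the stationary chain $(T_k,V_k)$ converges weakly to a Gaussian process with
\[
T_k=\sum_ja_jV_{j,k-1}+\epsilon_k,\qquad
V_{j,k}=(1-v_j)T_k+v_jV_{j,k-1}+\epsilon_{j,k}.
\]
The errors at time $k$ are centered and independent of the process up to time $k-1$. Therefore $c_k=\cov(T_k,T_0)/\var T_0$ and $y_{j,k}=\cov(V_{j,k},T_0)/\var T_0$ satisfy \eqref{rec}. Finally, $\sqrt n(\sigma_k^2-1)=-2T_k+o_P(1)$, and the remark in Section~\ref{sec:upper} gives $\gamma_k\to c_k$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:nonlc}}\label{sec:thms}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) By Theorem~\ref{thm:upper}, only the lower bound is needed, and we may assume $\Delta>0$. Fix $x_0>0$, $\delta>0$ and $d\ge2$, and put $b_0=x_0+\phi'(x_0)/\delta$. In Lemma~\ref{lem:design} take
\[
G=\frac{nd-\delta}{d-1}\Big(I-\frac{\one\one^\T}d\Big)+\delta\,\frac{\one\one^\T}d,\qquad b=b_0\one,\qquad R=m .
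\]
The posterior is obtained from the law $m\rho^2\sim\chi^2_m$, $\theta\mid\rho\sim\N(\rho b,G^{-1})$ by reweighting with the bounded continuous function $\prod_jf(\theta_j)$. As $n\to\infty$, it follows that $\theta\Rightarrow x\one$, where $x$ has density proportional to $\exp[-d\{\phi(x)+\delta(x-b_0)^2/2\}]$. If we then let $d\to\infty$, the variable $\sqrt d(x-x_0)$ converges to a centered normal law with variance $1/\{\phi''(x_0)+\delta\}$.

Take $g(\tau)=\sum_{j\le d}\min\{\omega_j,N\}$. Let $e_N(x)$ and $v_N(x)$ be the mean and variance of one summand given $\theta_j=x$. Both are bounded and continuous. As $n\to\infty$,
\[
\frac{\var E(g\mid\theta)}{E\var(g\mid\theta)}\to\frac{d\var e_N(x)}{Ev_N(x)} .
\]
By the delta method and Fatou's lemma, the lower limit of the right side as $d\to\infty$ is at least $e_N'(x_0)^2/[v_N(x_0)\{\phi''(x_0)+\delta\}]$. Now
\[
e_N'(x_0)=-x_0\cov(\min\{\omega_j,N\},\omega_j\mid\theta_j=x_0),
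\]
so $e_N'(x_0)^2/v_N(x_0)\to\mathcal I(x_0)$ as $N\to\infty$. By \eqref{maxcorr},
\[
\sup\|K\|\ge\frac{\mathcal I(x_0)}{\mathcal I(x_0)+\phi''(x_0)+\delta}.
\]
Let $\delta\to0$ and take the supremum over $x_0$.

(b) Put $\alpha=x_0\phi'(x_0)\ge1$. Take $d=\min\{\lfloor m/\alpha\rfloor,n-3\}$, $G=nI$, $b=\one$ and $R=0$. Then $t=\log\rho$ has the convex potential
\[
U_n(t)=-mt+d\,\psi_n(e^t),\qquad e^{-\psi_n(x)}=\int\N(x;0,\tau+1/n)\,H(d\tau).
\]
By bounded convergence, $\psi_n\to\phi$ together with two derivatives, locally uniformly on $(0,\infty)$. So $U_n/m$ converges in the same sense to $-t+\phi(e^t)/\alpha$. At $t=\log x_0$, this limit has derivative zero and second derivative $2-\Delta_{x_0}$. If $t_n$ minimizes $U_n$, then $\sqrt m(t-t_n)$ is therefore asymptotically normal with variance $1/(2-\Delta_{x_0})$. The remark in Section~\ref{sec:upper} gives $m\var\sigma^2/E\sigma^4\to4/(2-\Delta_{x_0})$, and \eqref{gamma1} completes the proof.
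\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlc}]
\emph{Step 1: the data.} Let $e^{-\psi}$ be the convolution of $f$ with $\N(0,1/a)$. As $a\to\infty$, $\psi\to\phi$ pointwise on $(0,\infty)$, where $\phi$ is not convex. So we can fix $a$, $x_0>0$ and $\delta>0$ with $\psi''(x_0)<-\delta$. The function $\psi$ is even, real analytic on $\R$ and increasing on $(0,\infty)$. Put
\[
\Psi_\rho(x)=\psi(x)+\tfrac12\delta(x-\rho)^2 .
\]
All minimizers of $\Psi_\rho$ lie in $[0,\rho]$. Fix $\rho_*>x_0$ so large that $\psi(0)+\delta(\rho_*-x_0)^2/2>\Psi_{\rho_*}(x_0+1)$. Then all minimizers of $\Psi_{\rho_*}$ exceed $x_0$. Define
\[
r_-=1/(8\rho_*^2),\qquad r_+=16/x_0^2,\qquad\varepsilon=\min\{1/2,\,r_-/\delta\},\qquad d=2\lfloor\varepsilon m/2\rfloor .
\]
Choose $w\in\{-1,1\}^d$ with $\sum_jw_j=0$. For $r\in[r_-,r_+]$, apply Lemma~\ref{lem:design} with
\[
G=G_0+Lww^\T,\qquad G_0^{-1}=a^{-1}I+(\delta d)^{-1}\one\one^\T,\qquad b=\one,\qquad R=rm .
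\]
The diagonal of $G_0$ is constant and at most $a$. For $n>a$ we can thus choose $L\in(0,n)$ so that $G$ has diagonal $n$. The posterior is proper since $R>0$. Also $b^\T Gb\le\delta d$, so
\begin{equation}\label{Cb}
r\le C_\tau/m\le r+r_- .
\end{equation}

\emph{Step 2: reduction to two dimensions.} Up to a constant factor,
\[
e^{-(\theta-\rho\one)^\T G_0(\theta-\rho\one)/2}=\int_\R e^{-a\|\theta-x\one\|^2/2-\delta d(x-\rho)^2/2}\,dx .
\]
Treat $x$ as an auxiliary variable and integrate out $\theta$ and $\tau$. The density of $(\rho,x)$ is proportional to
\begin{equation}\label{two}
\rho^{m-1}e^{-rm\rho^2/2}\,e^{-d\Psi_\rho(x)}\,\kappa_n(x),\qquad
\kappa_n(x)=E\exp\{-L(w^\T\xi)^2/2\}.
\end{equation}
Here the $\xi_j$ are independent, with density proportional to $f(\xi)e^{-a(\xi-x)^2/2}$.

Clearly $\kappa_n\le1$. We claim that on each compact set, $\kappa_n\ge c/n$ for some $c>0$. Indeed, $w^\T\xi=S-S'$, where $S$ and $S'$ are independent and identically distributed with variance $O(n)$. By Chebyshev's inequality, some interval of length $O(\sqrt n)$ carries at least half of their law. Cut it into $N=O(n)$ pieces of length at most $n^{-1/2}$. By the Cauchy--Schwarz inequality, $S$ and $S'$ fall in the same piece with probability at least $1/(4N)$. On that event $L(S-S')^2\le1$, which proves the claim. Thus $\kappa_n$ does not affect exponential rates in Laplace's method.

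\emph{Step 3: balancing the phases.} By \eqref{two}, the law of $x$ given $\rho$ has a monotone likelihood ratio in $\rho$ and does not depend on $r$. For fixed $\rho$ it concentrates on the minimizers of $\Psi_\rho$. Hence $P(x>x_0\mid\rho)$ tends to zero uniformly for $\rho\le x_0/2$, and to one uniformly for $\rho\ge\rho_*$.

Now use $\rho^2=\chi^2_m/C_\tau$ and \eqref{Cb}. For $r=r_-$ we have $\rho^2\ge4\rho_*^2\chi^2_m/m$, so $P(x>x_0)\to1$. For $r=r_+$ we have $\rho^2\le x_0^2\chi^2_m/(16m)$, so $P(x>x_0)\to0$. By continuity in $r$, for each large $n$ there is $r_n\in[r_-,r_+]$ with $P(x>x_0)=1/2$. These values define the data sequence.

\emph{Step 4: concentration.} Let $\log k_n=o(n)$. It suffices to prove $\gamma_{k_n}\to1$ along subsequences on which $r_n$ has a limit $r$. Put
\[
\mathcal E(\rho,x)=-\log\rho+\tfrac12r\rho^2+\varepsilon\Psi_\rho(x).
\]
The expression \eqref{two} equals $\exp[-m\{\mathcal E+o(1)\}]$ uniformly on compact subsets of $(0,\infty)\times\R$. For large $n$ it is everywhere at most $e^{-m\mathcal E_0}$, where
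\[
\mathcal E_0=\min\{-\log\rho,-\tfrac12\log\rho\}+\tfrac12r_-\rho^2+\tfrac14\varepsilon\delta(x-\rho)^2-|\psi(0)| .
\]
The function $\mathcal E_0$ has compact sublevel sets, and $e^{-\mathcal E_0}$ is integrable. By Laplace's method, the probability outside any fixed neighborhood of the minimizers of $\mathcal E$ is exponentially small in $n$.

For fixed $x$, $\mathcal E$ is minimized at the positive root $\rho(x)$ of $(r+\varepsilon\delta)\rho-1/\rho=\varepsilon\delta x$. This root is analytic and strictly increasing in $x$. The profile $\mathcal E(\rho(x),x)$ is analytic and tends to infinity with $|x|$. It therefore has finitely many minimizers $x_1,\dots,x_J$. None equals $x_0$, because $\partial_x^2\mathcal E<0$ there. By Step~3, the minimizers on each side of $x_0$ carry limiting mass $1/2$. The values $\rho(x_i)$ are distinct, so
\begin{equation}\label{varlow}
\liminf\var\sigma^2>0 .
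\end{equation}

\emph{Step 5: the chain.} Let $\eta>0$ be less than one third of the smallest distance between the $\rho(x_i)$. Outside an event of exponentially small probability, $\rho$ lies within $\eta$ of one of these values. Two consecutive iterates of $\rho$ have the form $(\chi^2_m/C_\tau)^{1/2}$ with the same $C_\tau\ge r_-m$. By chi-squared concentration, they differ by more than $\eta$ with exponentially small probability.

A union bound over $k_n$ steps shows that, with probability tending to one, $\rho_0,\dots,\rho_{k_n}$ all lie within $\eta$ of the same $\rho(x_i)$. Since $\eta$ is arbitrary, $\sigma^2_{k_n}-\sigma_0^2\to0$ in probability. By \eqref{Cb}, $E\sigma^8$ is bounded for large $n$, so the convergence also holds in $L^2$. With \eqref{varlow} this gives
\[
1-\gamma_{k_n}=\frac{E(\sigma_{k_n}^2-\sigma_0^2)^2}{2\var\sigma^2}\to0 .
\]

The data sequence does not depend on $(k_n)$. The argument that ends the proof of Theorem~\ref{thm:plateau} therefore gives $c>0$ with $\gamma_k\ge1/2$ for $k=\lceil e^{cn}\rceil$ and all large $n$. Since $\gamma_k\le\|K\|^k$, we conclude that $1-\|K\|\le(\log2)/k\le e^{-cn}$.
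\end{proof}

\begin{thebibliography}{99}

\bibitem[Ascolani et~al.(2024)]{ascolani2024}
Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

\bibitem[Barthe and Klartag(2019)]{barthe2019}
Barthe, F. and Klartag, B. (2019). Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823.

\bibitem[Borell(1973)]{borell1973}
Borell, C. (1973). Complements of Lyapunov's inequality. \emph{Math. Ann.} \textbf{205} 323--331.

\bibitem[Brascamp and Lieb(1976)]{bl1976}
Brascamp, H.~J. and Lieb, E.~H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} \textbf{22} 366--389.

\bibitem[Cui and Qin(2025)]{cui2025}
Cui, J. and Qin, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.

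\bibitem[Horn(1970)]{horn1970}
Horn, R.~A. (1970). On moment sequences and renewal sequences. \emph{J. Math. Anal. Appl.} \textbf{31} 130--135.

\bibitem[Jin and Tan(2019)]{jin2019}
Jin, R. and Tan, A. (2019). Fast Markov chain Monte Carlo for high dimensional Bayesian regression models with shrinkage priors. arXiv:1903.06964.

\bibitem[Khare and Hobert(2013)]{khare2013}
Khare, K. and Hobert, J.~P. (2013). Geometric ergodicity of the Bayesian lasso. \emph{Electron. J. Stat.} \textbf{7} 2150--2163.

\bibitem[Lee and Zhang(2024)]{lee2024}
Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

\bibitem[Liu et~al.(1994)]{liu1994}
Liu, J.~S., Wong, W.~H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} \textbf{81} 27--40.

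\bibitem[Park and Casella(2008)]{park2008}
Park, T. and Casella, G. (2008). The Bayesian lasso. \emph{J. Amer. Statist. Assoc.} \textbf{103} 681--686.

\bibitem[Polson et~al.(2014)]{polson2014}
Polson, N.~G., Scott, J.~G. and Windle, J. (2014). The Bayesian bridge. \emph{J. R. Stat. Soc. Ser. B} \textbf{76} 713--733.

\bibitem[Pr\'ekopa(1973)]{prekopa1973}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} \textbf{34} 335--343.

\bibitem[Rajaratnam and Sparks(2015)]{rs2015}
Rajaratnam, B. and Sparks, D. (2015). MCMC-based inference in the era of big data: A fundamental analysis of the convergence complexity of high-dimensional chains. arXiv:1508.00947.

\bibitem[Rajaratnam et~al.(2015)]{rskz}
Rajaratnam, B., Sparks, D., Khare, K. and Zhang, L. (2015). Scalable Bayesian shrinkage and uncertainty quantification for high-dimensional regression. arXiv:1509.03697. See also arXiv:1703.09163.

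\bibitem[Sahu and Roberts(1999)]{sahu1999}
Sahu, S.~K. and Roberts, G.~O. (1999). On convergence of the EM algorithm and the Gibbs sampler. \emph{Stat. Comput.} \textbf{9} 55--64.

\end{thebibliography}

\end{document}
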